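# Axis–Angle Attitude Control Laws for Rotational Systems: Global Stability, Sharp Rates, and Exact Worst-Case Errors under a Damping Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Axis–angle attitude control laws scale the attitude-error Euler axis by a function $f$ of the rotation error $\Theta$. Their stability has been analyzed for $\Theta<2\pi$, a range that a fast-tumbling body leaves. In this paper, we study the Carathéodory solutions of the closed loop from every initial state, assuming known inertia and unsaturated torque. For all positive gains $k_\Theta,k_\omega$ and every continuous $f$ that vanishes at $0$ and is positive on $(0,2\pi)$, we prove that uniform global asymptotic stability holds if and only if $f(2\pi)>0$. If $f$ is also Lipschitz, and linear with positive slope up to a quadratic remainder at $0$, convergence is globally exponential at exactly the rate of the linearization. Our main result concerns Lipschitz $f$ satisfying the damping condition $4k_\Theta f'\le k_\omega^2$. Under any disturbance, the three-dimensional error never exceeds the solution of a scalar pendulum equation, and this bound is attained until it passes $2\pi$. For increasing $f$, the worst steady-state error under acceleration disturbances of size $D\le k_\Theta f(2\pi)$ is exactly $f^{-1}(D/k_\Theta)$, and the damping condition is necessary for both conclusions. With a hysteresis switch, the upper bounds hold on $\mathcal{SO}(3)$, and the steady-state bounds persist under small measurement errors.

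## I. Introduction

No continuous time-invariant feedback globally stabilizes the attitude of a rigid body [1]. Global results therefore typically rely on hybrid controllers [2]–[4] or discontinuous sliding variables [5], [6], and several of these designs converge exponentially. Axis–angle laws are a particularly simple alternative. Feedback of the rotation vector appears in [7]–[9], and [9] notes that exponential stability can be proved while the error stays below a constant smaller than $2\pi$. Gonçalves, Bena, and Pérez-Arancibia [10] proposed scaling the Euler axis by a class $\mathcal K$ function of the rotation error. They proved uniform asymptotic stability for two such functions and observed short stabilization times in simulation and in flight. In [11], the same authors allow any extended class $\mathcal K$ function, add the derivative of the scaled axis to the law, and obtain asymptotic stability under an inequality on the gains. Both [10] and [11] work on the range $\Theta<2\pi$, and neither gives a convergence rate or a disturbance bound. For other controllers, upper bounds on the effect of disturbances are available; see, e.g., [5], [12].

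In this paper, we replace Propositions 1 and 2 of [10] with global and sharp statements for the same control structure, with no added term. Proposition 1 holds for all positive gains. It characterizes the continuous scaling functions that are globally stabilizing and the Lipschitz ones that are exponentially so. Under a regularity condition at the origin, it also gives the exact decay rate and the worst-case settling time up to an additive constant. Propositions 2 and 3 contain the main result. For Lipschitz nondecreasing scaling functions, the error is always dominated by a single-axis maneuver if and only if a damping condition holds, and that condition yields the exact global disturbance gain. The gains used in [10] satisfy it. To our knowledge, exact worst-case results of this kind were not available for these laws or for those of [2]–[6].

Three known ideas enter the proofs. The first is the Hessian comparison inequality for the squared distance, used for damped dynamics on manifolds in [13]. The second is that overdamped scalar second-order equations preserve an order [14]. The third is that order-preserving systems are governed by their static input–output characteristic [15]. Our step is to show that the six-dimensional discontinuous closed loop is dominated by such a scalar equation, including across its discontinuity and across switches.

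Section II specifies the closed loop and its solutions. Section III contains the stability and worst-case analysis. Section IV applies it to stabilization times and to switching with noisy measurements. Section V concludes.

***Notation–***

1. Quaternion multiplication is denoted by $\otimes$, the Euclidean norm by $|\cdot|$, and the essential supremum norm by $\|\cdot\|_\infty$.
2. The letter $C$ denotes positive constants that do not depend on the solution and may change from line to line.

## II. Background

We consider a rigid body with attitude quaternion $q$, angular velocity $\omega$, and inertia $J$, driven by a control torque $\tau$ and an external torque $\tau_{\rm x}$:

$$\dot q=\tfrac12\,q\otimes[0,\omega],\qquad J\dot\omega=\tau+\tau_{\rm x}-\omega\times J\omega .$$

The reference $q_{\rm d}$ is smooth, with bounded angular velocity and acceleration. Its angular velocity in body coordinates is $\omega_{\rm d}$. The errors are

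$$q_{\rm e}=q^{-1}\otimes q_{\rm d}=\left[\cos\tfrac\Theta2,\ u\sin\tfrac\Theta2\right],\qquad \omega_{\rm e}=\omega_{\rm d}-\omega,$$

with $\Theta\in[0,2\pi]$ and $|u|=1$. At $q_{\rm e}=\pm1$, the axis $u$ may be any unit vector. We call $q_{\rm e}=-1$ the *antipode*.

A *scaling function* is a continuous $f:[0,2\pi]\to[0,\infty)$ with $f(0)=0$ and $f>0$ on $(0,2\pi)$. For gains $k_\Theta,k_\omega>0$, the control law is

$$\tau=J\left[k_\Theta f(\Theta)u+k_\omega\omega_{\rm e}+\dot\omega_{\rm d}\right]+\omega\times J\omega. \tag{1}$$

The two laws of [10] and their quaternion benchmark correspond to

$$f_1=\tfrac\Theta2,\qquad f_2=2\sin\tfrac\Theta4,\qquad f_{\rm b}=\sin\tfrac\Theta2 .$$

With $d=-J^{-1}\tau_{\rm x}$, assumed measurable and locally bounded, the *closed-loop* (CL) dynamics are

$$\dot q_{\rm e}=\tfrac12[0,\omega_{\rm e}]\otimes q_{\rm e},\qquad \dot\omega_{\rm e}=-k_\Theta f(\Theta)u-k_\omega\omega_{\rm e}+d. \tag{2}$$

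We set

$$\lambda=\tfrac12k_\omega,\quad M=k_\Theta\max f,\quad x=\Theta u,\quad \xi=(x,\omega_{\rm e}),\quad z=\omega_{\rm e}+\lambda x .$$

Let $\sigma=x^T\omega_{\rm e}$ if $\Theta<2\pi$, and $\sigma=0$ at the antipode. Define

$$\zeta=\left(|\omega_{\rm e}|^2+2\lambda\sigma+\lambda^2\Theta^2\right)^{1/2}.$$

Then $\zeta=|z|$ away from the antipode, and everywhere

$$\big||\omega_{\rm e}|-\lambda\Theta\big|\le\zeta\le|\omega_{\rm e}|+\lambda\Theta. \tag{3}$$

A *switch* replaces $q_{\rm e}$ with $-q_{\rm e}$, which represents the same attitude. It maps $(\Theta,u)$ to $(2\pi-\Theta,-u)$ and leaves $\omega_{\rm e}$ unchanged. We call it *admissible* if it increases neither $\Theta$ nor $\zeta$. For $0<\Theta<2\pi$, a switch changes $\zeta^2$ by $-4\pi\lambda[u^T\omega_{\rm e}+\lambda(\Theta-\pi)]$. Hence it is admissible exactly when

$$\Theta\ge\pi\quad\text{and}\quad u^T\omega_{\rm e}+\lambda(\Theta-\pi)\ge0. \tag{4}$$

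A *solution* is a right-continuous trajectory on $[0,\infty)$ that satisfies (2) almost everywhere (a.e.) and is locally absolutely continuous, except for a locally finite set of admissible switches. The laws of [10] correspond to having no switches. Solutions need not be unique, and our upper bounds hold for all of them. The second equation in (2) gives

$$|\omega_{\rm e}(t)|\le e^{-k_\omega t}|\omega_{\rm e}(0)|+(M+\|d\|_\infty)/k_\omega. \tag{5}$$

A *single-axis* solution has the form $q_{\rm e}=[\cos\frac y2,\ e\sin\frac y2]$, $\omega_{\rm e}=\dot y\,e$, $d=\delta e$, for a fixed unit vector $e$. While $y\in[0,2\pi]$, we have $\Theta=y$, and (2) reduces to

$$\ddot y+k_\omega\dot y+k_\Theta f(y)=\delta. \tag{6}$$

## III. Global Analysis of Axis–Angle Attitude Control Laws

### A. Solutions through the Antipode

The following existence result is proved in Appendix A.

**Lemma 1.** *If $d=0$ or $\|d\|_\infty<k_\Theta f(2\pi)$, every initial state has a solution without switches. If $d=0$, this solution also extends to all negative times.*

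For $0<\Theta<2\pi$, let $\omega_\perp=\omega_{\rm e}-(u^T\omega_{\rm e})u$. The first equation in (2) gives

$$\dot\Theta=u^T\omega_{\rm e},\qquad \dot u=\tfrac12\cot\tfrac\Theta2\,\omega_\perp+\tfrac12\omega_{\rm e}\times u.$$

Consequently,

$$\ddot\Theta=u^T\dot\omega_{\rm e}+\tfrac12\cot\tfrac\Theta2\,|\omega_\perp|^2, \tag{7}$$

$$\dot x=\omega_{\rm e}+\tfrac12\omega_{\rm e}\times x-\left(1-\tfrac\Theta2\cot\tfrac\Theta2\right)\omega_\perp. \tag{8}$$

Equation (8) is the Bortz equation [16]. It extends to $\Theta=0$ because $x$ is a smooth function of $q_{\rm e}\ne-1$. The next lemma shows that neither the last term of (8) nor the discontinuity can increase $\zeta$.

**Lemma 2.** *Along every solution, $\dot\Theta=u^T\omega_{\rm e}$ and $\zeta=|z|$ a.e. Moreover, for all $t_1\le t_2$,*

$$\tfrac12\zeta^2(t_2)-\tfrac12\zeta^2(t_1)\le\int_{t_1}^{t_2}z^T(\dot\omega_{\rm e}+\lambda\omega_{\rm e})\,dt. \tag{9}$$

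*Proof.* Switches do not increase $\zeta$, so it suffices to consider an interval without them. There, $\Theta$ is locally Lipschitz, being twice the spherical distance from $q_{\rm e}$ to $1$. The derivative of an absolutely continuous function vanishes a.e. on each of its level sets. Hence $\dot\Theta=0$ and $\omega_{\rm e}=0$ a.e. on $\{q_{\rm e}=\pm1\}$, and then also $\dot\omega_{\rm e}=0$ a.e. on that set. This proves the first two claims.

Since $\frac\Theta2\cot\frac\Theta2\le1$ on $(0,2\pi)$, equation (8) gives

$$\dot\sigma\le|\omega_{\rm e}|^2+x^T\dot\omega_{\rm e}\qquad\text{a.e. on }\{\Theta<2\pi\}.$$

Let $\kappa_j$ be smooth and nonincreasing, equal to $1$ on $[0,2\pi-2/j]$ and to $0$ on $[2\pi-1/j,2\pi]$. Then $\kappa_j(\Theta)\sigma$ is absolutely continuous, and

$$\frac{d}{dt}\left[\kappa_j(\Theta)\sigma\right]=\kappa_j\dot\sigma+\kappa_j'\,\Theta\,\dot\Theta^2\le\kappa_j\left(|\omega_{\rm e}|^2+x^T\dot\omega_{\rm e}\right).$$

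We integrate and let $j\to\infty$. The expression in parentheses vanishes a.e. at the antipode, so dominated convergence yields

$$\sigma(t_2)-\sigma(t_1)\le\int_{t_1}^{t_2}\left(|\omega_{\rm e}|^2+x^T\dot\omega_{\rm e}\right)dt .$$

Multiplying by $\lambda$ and adding the increment of $\frac12|\omega_{\rm e}|^2+\frac12\lambda^2\Theta^2$, whose derivative is $\omega_{\rm e}^T\dot\omega_{\rm e}+\lambda^2x^T\omega_{\rm e}$, gives (9). $\square$

We also use a standard form of Gronwall's inequality.

**Lemma 3.** *Let $Y,b\ge0$ be measurable and locally bounded. Suppose that $\frac12Y^2(t_2)-\frac12Y^2(t_1)\le\int_{t_1}^{t_2}(-\mu Y^2+bY)\,dt$ for all $t_1\le t_2$. Then*

$$Y(t)\le e^{-\mu t}Y(0)+\int_0^te^{-\mu(t-s)}b(s)\,ds .$$

*Proof.* The function $\frac12Y^2-\int_0^t(-\mu Y^2+bY)$ is nonincreasing. Integration by parts therefore gives, for any $\varepsilon>0$,

$$e^{2\mu t}Y^2(t)\le U(t):=\varepsilon+Y^2(0)+2\int_0^te^{2\mu s}bY\,ds .$$

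Thus $\frac{d}{dt}\sqrt U\le e^{\mu t}b$. Integrate and let $\varepsilon\to0$. $\square$

### B. Stability Analysis

Suppose that $k_\Theta f(\Theta)=a\Theta+O(\Theta^2)$ near $0$, with $a>0$. The linearization of (2) then has characteristic polynomial $s^2+k_\omega s+a$. Its decay rate and envelope are

$$\rho=\lambda-\operatorname{Re}\sqrt{\lambda^2-a},\qquad \chi(t)=\begin{cases}e^{-\rho t},&a\ne\lambda^2,\\(1+\rho t)e^{-\rho t},&a=\lambda^2.\end{cases}$$

The *worst-case settling time* $T(W,\varepsilon)$ is the supremum of the times at which $\Theta>\varepsilon$, over all solutions with $d=0$ and $|\omega_{\rm e}(0)|\le W$.

**Proposition 1.** *Let $f$ be a scaling function and let $k_\Theta,k_\omega>0$.*

*(a) For $d=0$, the equilibrium $\xi=0$ is uniformly globally asymptotically stable if and only if $f(2\pi)>0$.*

*(b) Let $f$ be Lipschitz. For $d=0$, the equilibrium is globally exponentially stable if and only if $f(2\pi)>0$ and $\liminf_{\Theta\to0}f(\Theta)/\Theta>0$. In that case, there is $\mu>0$ such that every solution with bounded $d$ satisfies*

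$$|\xi(t)|\le Ce^{-\mu t}|\xi(0)|+C\|d\|_\infty. \tag{10}$$

*(c) Let $f$ be Lipschitz, with $f(2\pi)>0$ and $k_\Theta f(\Theta)=a\Theta+O(\Theta^2)$, $a>0$. Then every solution with $d=0$ satisfies*

$$|\xi(t)|\le C\chi(t)|\xi(0)|,$$

*and $\chi$ cannot be replaced by a function that is $o(\chi)$. Furthermore, uniformly in $W\ge0$ and in sufficiently small $\varepsilon>0$,*

$$T(W,\varepsilon)=\frac{\ln(1+W)}{k_\omega}+\chi^{-1}(\varepsilon)+O(1). \tag{11}$$

*Proof.* Define

$$V=\tfrac12\zeta^2+\tfrac12\lambda^2\Theta^2+k_\Theta\int_0^\Theta f(s)\,ds .$$

Admissible switches do not increase $V$. By (3), there is $c>0$ with

$$c|\xi|^2\le V\le|\omega_{\rm e}|^2+\tfrac32\lambda^2\Theta^2+k_\Theta\int_0^\Theta f(s)\,ds. \tag{12}$$

Substituting (2) into (9), and adding the increments of the other two terms of $V$, we obtain

$$V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\left[-\lambda|\omega_{\rm e}|^2-\lambda k_\Theta\Theta f(\Theta)+\zeta|d|\right]dt. \tag{13}$$

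(a) Suppose that $f(2\pi)>0$. For each $\varepsilon>0$, (12) shows that $|\omega_{\rm e}|^2+k_\Theta\Theta f(\Theta)\ge c_\varepsilon>0$ on $\{V\ge\varepsilon\}$. By (13), $V$ is nonincreasing and is at most $\varepsilon$ after time $V(0)/(\lambda c_\varepsilon)$. Together with (12), this proves uniform global asymptotic stability. If $f(2\pi)=0$, the antipode at rest is a second equilibrium.

(b) Under the two conditions, $\alpha\Theta\le k_\Theta f(\Theta)\le\beta\Theta$ on $[0,2\pi]$ for some $\alpha,\beta>0$. Set

$$\mu=\frac\lambda2\min\left\{1,\frac{2\alpha}{3\lambda^2+\beta}\right\}.$$

By (12), the integrand in (13) is at most $-2\mu V+\sqrt{2V}\,|d|$. Lemma 3 with $Y=\sqrt{2V}$ gives (10).

Conversely, $f(2\pi)>0$ is necessary by (a). Suppose that $\Theta_j\to0$ and $f(\Theta_j)/\Theta_j\to0$. Consider the single-axis solution starting at rest at $\Theta_j$, with $f$ extended oddly to negative angles. Since $|f(y)|\le f(\Theta_j)+C|y-\Theta_j|$, Gronwall's inequality gives $|y(t)-\Theta_j|=O(f(\Theta_j))=o(\Theta_j)$ for each fixed $t$. This rules out exponential stability.

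(c) See Appendix B. $\square$

Both $f_1$ and $f_2$ satisfy all the hypotheses, with $a=k_\Theta/2$. By (11), doubling a large initial speed costs only $(\ln2)/k_\omega$ on average, however small $k_\Theta$ is.

### C. Worst-Case Errors

Let $f$ be Lipschitz. The *damping condition* is

$$4k_\Theta f'(\Theta)\le k_\omega^2\qquad\text{for a.e. }\Theta\in(0,2\pi). \tag{14}$$

For each of $f_1$, $f_2$, and $f_{\rm b}$, it reads $k_\omega^2\ge2k_\Theta$. In what follows, we extend $f$ continuously to $\mathbb R$ with slope $\lambda^2/k_\Theta$ outside $[0,2\pi]$. Equation (6) then has a unique solution for all time.

**Proposition 2.** *Let $f$ be a Lipschitz scaling function satisfying (14). Let $\Theta_0\in[0,2\pi]$ and $W\ge0$, and let $\delta\ge0$ be measurable and locally bounded. Let $y$ solve (6) with $y(0)=\Theta_0$ and $\dot y(0)=W$. Then every solution of (2) with $\Theta(0)\le\Theta_0$, $|\omega_{\rm e}(0)|\le W$, and $|d|\le\delta$ a.e. satisfies*

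$$\Theta(t)\le y(t)\qquad\text{for all }t\ge0. \tag{15}$$

*A single-axis solution attains equality on every interval $[0,t]$ on which $y\le2\pi$.*

*Proof.* Define $h(y)=\lambda^2y-k_\Theta f(y)$. By (14), $h$ is Lipschitz and nondecreasing. It vanishes for $y\le0$, so $h\ge0$. From (2),

$$\dot\omega_{\rm e}+\lambda\omega_{\rm e}=-\lambda z+h(\Theta)u+d .$$

The integrand in (9) is therefore at most $-\lambda\zeta^2+[h(\Theta)+\delta]\zeta$. Lemma 3 and (3) give

$$\zeta(t)\le e^{-\lambda t}(W+\lambda\Theta_0)+\int_0^te^{-\lambda(t-s)}\left[h(\Theta)+\delta\right]ds .$$

Also, $\dot\Theta=u^Tz-\lambda\Theta\le\zeta-\lambda\Theta$ a.e., and switches do not increase $\Theta$. Combining these two estimates, we find

$$\Theta(t)\le e^{-\lambda t}\left[\Theta_0+(W+\lambda\Theta_0)t\right]+\int_0^t(t-s)e^{-\lambda(t-s)}\left[h(\Theta(s))+\delta(s)\right]ds. \tag{16}$$

Equation (6) can be written as $(\frac{d}{dt}+\lambda)^2y=h(y)+\delta$. Hence $y$ satisfies (16) with equality, and in particular $y\ge0$.

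Let $E=\max\{\Theta-y,0\}$. Since $h$ is nondecreasing and Lipschitz, $h(\Theta)-h(y)\le CE$. Subtracting the two relations gives $E(t)\le C\int_0^tE(s)\,ds$, so $E=0$. This is (15).

Last, while $0\le y\le2\pi$, the single-axis motion defined by $y$ solves (2) with $\Theta=y$. It can be continued afterward with $d=0$ by Lemma 1. $\square$

For nondecreasing $f$ and $D\ge0$, define the *static gain* and the *global asymptotic gain*

$$\gamma(D)=\max\{\Theta\in[0,2\pi]:k_\Theta f(\Theta)\le D\},\qquad \Gamma(D)=\sup\ \limsup_{t\to\infty}\Theta(t).$$

The supremum runs over all solutions, from all initial states, with $\|d\|_\infty\le D$.

**Proposition 3.** *For a Lipschitz nondecreasing scaling function, the following statements are equivalent.*

*(i) The damping condition (14) holds.*

*(ii) The bound (15) holds for all data $(\Theta_0,W,\delta)$ and all solutions compatible with them.*

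*(iii) $\Gamma(D)=\gamma(D)$ for every $D\ge0$.*

*Proof.* Proposition 2 shows that (i) implies (ii).

Assume (ii). For any $\Theta<\gamma(D)$, the constant disturbance $d=k_\Theta f(\Theta)u$ has norm at most $D$ and holds the error at $\Theta$. Thus $\Gamma(D)\ge\gamma(D)$. The reverse inequality is trivial if $D\ge k_\Theta f(2\pi)$. Otherwise, take $\delta\equiv D$ in (6). The function

$$\tfrac12\dot y^2+\int_0^y\left[k_\Theta f(s)-D\right]ds$$

is radially unbounded and has derivative $-k_\omega\dot y^2$. By LaSalle's invariance principle [17], $y$ approaches the set $\{k_\Theta f=D\}$, which lies in $[0,\gamma(D)]$. Now (15) gives (iii).

Last, suppose that (i) fails. Then $f$ is differentiable at some $\Theta_*\in(0,2\pi)$ with $a_*=k_\Theta f'(\Theta_*)>\lambda^2$. Set $D=k_\Theta f(\Theta_*)>0$. Since $f$ is nondecreasing and $f'(\Theta_*)>0$, we have $\gamma(D)=\Theta_*$. With $\nu=\sqrt{a_*-\lambda^2}$ and $\varepsilon>0$, define

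$$w(t)=\varepsilon+\max\{0,\sin\nu t\},\qquad p(t)=-\frac1\nu\int_0^\infty e^{-\lambda s}\sin(\nu s)\,w(t-s)\,ds .$$

The function $p$ is periodic and solves $\ddot p+k_\omega\dot p+a_*p=-w$. Moreover,

$$p(0)=-\frac{\varepsilon}{a_*}+\frac1\nu\int_0^\infty e^{-\lambda s}\max\{0,-\sin\nu s\}^2\,ds .$$

Fix $\varepsilon$ so small that $p(0)>0$, and set $y=\Theta_*+\theta p$. As $\theta\to0^+$, uniformly in time,

$$\delta:=\ddot y+k_\omega\dot y+k_\Theta f(y)=D-\theta w+o(\theta).$$

Since $w\ge\varepsilon$, for small $\theta$ we have $0\le\delta\le D$ and $0<y<2\pi$. The corresponding single-axis solution is periodic and has $\Theta(0)>\Theta_*$. Hence $\Gamma(D)>\gamma(D)$, and (iii) fails. $\square$

For the two laws of [10], with $k_\omega^2\ge2k_\Theta$, the exact global gains are

$$\Gamma_1(D)=\frac{2D}{k_\Theta}\quad(D\le\pi k_\Theta),\qquad \Gamma_2(D)=4\arcsin\frac{D}{2k_\Theta}\quad(D\le2k_\Theta).$$

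For the unswitched benchmark, the equilibrium at the antipode gives $\Gamma(D)=2\pi$ even at $D=0$.

## IV. Consequences for Design and Implementation

### A. Stabilization Times

The simulations in [10] rank the three laws by their stabilization times from rest. Inequality (16) proves that ranking and identifies a best scaling function.

**Corollary 1.** *Fix $k_\Theta$ and $k_\omega$.*

*(a) Let $f\ge g$ be Lipschitz scaling functions satisfying (14). For the same data, their bounds in Proposition 2 satisfy $y_f\le y_g$.*

*(b) Let $k_\omega^2\ge2k_\Theta$ and $d=0$. Starting from rest at any $\Theta_0\in(0,2\pi)$, without switches, the errors under $f_1$, $f_2$, and $f_{\rm b}$ satisfy $\Theta_1(t)<\Theta_2(t)<\Theta_{\rm b}(t)$ for all $t>0$.*

*(c) Let $M_0>0$. Among Lipschitz scaling functions satisfying (14) and $k_\Theta f\le M_0$ on $[0,2\pi]$, the function*

$$f_*(\Theta)=k_\Theta^{-1}\min\{\lambda^2\Theta,M_0\}$$

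*minimizes $y(t)$ simultaneously for all $t$, $\Theta_0$, $W$, and $\delta$.*

*Proof.* (a) We have $h_f\le h_g$ on $\mathbb R$, so $y_f$ satisfies (16) written for $g$. The Gronwall argument in Proposition 2 gives $y_f\le y_g$.

(b) From rest, equality in (16) gives $y>0$. The energy $\frac12\dot y^2+k_\Theta\int_0^yf$ is nonincreasing, so $y\le\Theta_0$. Equation (2) is locally Lipschitz away from the antipode, so the solution is unique and $\Theta=y$. On $(0,2\pi)$ we have $f_1>f_2>f_{\rm b}$. For either consecutive pair $f>g$, part (a) and the monotonicity of $h_g$ give

$$y_g(t)-y_f(t)\ge\int_0^t(t-s)e^{-\lambda(t-s)}\left[h_g(y_f)-h_f(y_f)\right]ds>0 .$$

(c) Condition (14) implies $k_\Theta f\le\lambda^2\Theta$. Hence $f\le f_*$, and (a) applies. $\square$

As an illustration, take the gains of [10], $k_\Theta=1000$ and $k_\omega=100$, and a maneuver from rest at $300^\circ$ down to $15^\circ$. For $f_1$, equation (6) is linear, with decay rates $50\pm20\sqrt5$. It gives $0.58$ s, the value simulated in [10]. By Proposition 2, no solution starting at rest with $\Theta\le300^\circ$ and $d=0$ is slower.

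For $f_*$, take $M_0=2000$, the peak proportional effort of $f_2$. Solving (6) on its two linear pieces gives $0.23+0.035\approx0.27$ s, compared with the $0.61$ s reported in [10] for $f_2$. The price is a slope five times larger at the origin.

### B. Switching and Measurement Errors

Without switches, our results concern Carathéodory solutions only. The Filippov regularization of (2) has an equilibrium at the antipode, and we claim no robustness to measurement errors there. The hysteresis mechanism of [2] removes this limitation.

Fix $\bar\Theta\in(\pi,2\pi)$. Choose the initial sign of $q_{\rm e}$ so that $\Theta(0)\le\pi$, and switch whenever $\Theta$ reaches $\bar\Theta$. At that instant $\dot\Theta\ge0$, so the switch is admissible by (4). Between switches, $\Theta$ must rise by $2(\bar\Theta-\pi)$. By (5), solutions thus exist for all time under every bounded $d$.

The physical error angle is $\min\{\Theta,2\pi-\Theta\}$. It never exceeds $\Theta$ and equals it at $t=0$. All the upper bounds of Section III therefore hold globally on $\mathcal{SO}(3)\times\mathbb R^3$.

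Now suppose that the law and the switching rule use measurements with errors of at most $\eta$, in rotation angle and in angular velocity. The true error then satisfies $\Theta\le\bar\Theta+\eta$ at all times, and $\Theta\ge\bar\Theta-\eta$ just before each switch.

**Corollary 2.** *Let $f$ be a Lipschitz scaling function with $f(2\pi)>0$ and $\liminf_{\Theta\to0}f(\Theta)/\Theta>0$. There exist $\eta_0,C>0$ such that, for $\eta\le\eta_0$ and $\|d\|_\infty\le D\le M$, every trajectory of the hysteresis controller on $[0,\infty)$ satisfies*

$$\limsup_{t\to\infty}|\xi(t)|\le C(D+\eta).$$

*If $f$ is also nondecreasing and satisfies (14), then*

$$\limsup_{t\to\infty}\Theta(t)\le\gamma(D+C\eta).$$

*Proof.* Set $\Delta=\bar\Theta-\pi$, and take $\eta_0\le\frac12\min\{\Delta,2\pi-\bar\Theta\}$. On $\{\Theta\le\bar\Theta+\eta_0\}$, the map $q_{\rm e}\mapsto f(\Theta)u$ is Lipschitz. The remaining terms of (1) are smooth in $q_{\rm e}$ and affine in $\omega$, except for $\omega\times J\omega$, which does not depend on $q_{\rm e}$. The measurement errors thus add at most $C\eta(1+|\omega_{\rm e}|)$ to $|d|$ in (2).

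For small $\eta_0$, it follows that

$$\tfrac{d}{dt}|\omega_{\rm e}|\le-\lambda|\omega_{\rm e}|+2M+1 .$$

After some time $t_1$, we therefore have $|\omega_{\rm e}|\le\bar W$, and the total disturbance is at most $D+C\eta$. By (7), also $|\ddot\Theta|\le K$ whenever $\Theta\ge\pi$. The constants $\bar W$ and $K$ do not depend on the trajectory or on $\eta$.

Suppose that an inadmissible switch occurs at a time $t>t_1+1$. Just before it, $\Theta\ge\pi+\Delta/2$, so (4) implies $\dot\Theta<-\lambda\Delta/2$. Let

$$s=\min\left\{1,\frac{\Delta}{4\bar W},\frac{\lambda\Delta}{2K}\right\}.$$

A switch leaves $\Theta<\pi$, and $\Theta$ rises by at most $\Delta/4$ in time $s$. Hence $[t-s,t)$ contains no switch, and $\Theta>\pi$ there. Taylor's formula gives

$$\Theta(t-s)\ge\bar\Theta-\eta+\tfrac12s\lambda\Delta-\tfrac12Ks^2\ge\bar\Theta-\eta+\tfrac14s\lambda\Delta .$$

For $\eta<s\lambda\Delta/8$, this contradicts $\Theta\le\bar\Theta+\eta$.

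All sufficiently late switches are thus admissible. The tail of the trajectory is a solution of (2) with disturbance at most $D+C\eta$, and (10) and Proposition 3 apply. $\square$

## V. Conclusions and Future Research

We showed that the two laws of [10] are globally exponentially stable, at the rate of their linearization and for all positive gains, even for solutions that cross the discontinuity. For Lipschitz nondecreasing scaling functions, the inequality $4k_\Theta f'\le k_\omega^2$ is necessary and sufficient for single-axis maneuvers to dominate the full dynamics, and for the global disturbance gain to equal the static one. Under this condition, worst-case verification of the three-dimensional closed loop reduces to one scalar differential equation.

The analysis assumes known inertia and does not model actuator saturation. It covers the predictive switching scheme flown in [10] only when its switches are admissible. When the damping condition fails, the global gain exceeds the static gain for some disturbance sizes, and we have not determined its exact value.

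## Appendix

### A. Existence of Solutions in Lemma 1

The speed $|\omega_{\rm e}|$ is bounded on bounded time intervals. If $f(2\pi)=0$, the right-hand side of (2) is continuous, and Peano's theorem suffices. Otherwise, Carathéodory's theorem gives a solution until the antipode is reached, and we must show how to leave it.

Write $r=2\pi-\Theta$. Choose $r_0\in(0,\pi)$ and $b_0>0$ such that $k_\Theta f(\Theta)-\|d\|_\infty\ge b_0$ for $r\le r_0$. Since $\cot\frac\Theta2\le0$ there, (7) gives

$$\ddot r+k_\omega\dot r\ge b_0\qquad\text{for }0<r\le r_0 .$$

Given the initial state $(-1,\omega_0)$, take solutions starting with $r=1/j$, $\omega_{\rm e}=\omega_0$, and an axis satisfying $u^T\omega_0\le0$. They have $\dot r(0)\ge0$. For large $j$, they remain in $\{r\le r_0\}$ on an interval $[0,t_0]$, where $t_0>0$ depends only on a bound for $|\omega_0|$. On $(0,t_0]$, they satisfy

$$r(t)\ge b_0\int_0^t\!\!\int_0^se^{-k_\omega(s-s')}\,ds'\,ds>0 .$$

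By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limit obeys the same lower bound, so it avoids the antipode on $(0,t_0]$. By dominated convergence, it satisfies the integral form of (2).

We repeat this construction at each arrival at the antipode. The arrivals cannot accumulate, because $t_0$ is bounded below on bounded time intervals. The argument does not use the sign of $k_\omega$. For $d=0$, reversing time and the sign of $\omega_{\rm e}$ changes only that sign, which gives the backward extension. $\square$

### B. Decay Rate and Settling Time in Proposition 1

Let $d=0$. For $s,t\ge0$, the envelope satisfies

$$\chi(t+s)\le\chi(t)\chi(s)\le(1+\rho s)\chi(t+s),\qquad \chi(t)\le e^{\rho s}\chi(t+s). \tag{17}$$

*Small initial states.* For $\Theta\le1$, no switch is admissible. By (2) and (8), $\dot\xi=A\xi+O(|\xi|^2)$, where

$$A=\begin{bmatrix}0&I\\-aI&-k_\omega I\end{bmatrix},\qquad |e^{At}|\le C\chi(t).$$

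By (10), there is $\varepsilon_1>0$ such that $|\xi(0)|\le\varepsilon_1$ implies $|\xi(t)|\le Ce^{-\mu t}|\xi(0)|\le1$. Variation of constants and (17) then give

$$|\xi(t)-e^{At}\xi(0)|\le C\chi(t)|\xi(0)|\int_0^t(1+\rho s)e^{-\mu s}\frac{|\xi(s)|}{\chi(s)}\,ds .$$

We apply Gronwall's inequality to $|\xi|/\chi$ and substitute the result back. This yields a constant $C_1$ with

$$|\xi(t)|\le C\chi(t)|\xi(0)|,\qquad |\xi(t)-e^{At}\xi(0)|\le C_1\chi(t)|\xi(0)|^2. \tag{18}$$

*Arbitrary initial states.* Let $W_0=|\omega_{\rm e}(0)|$. By (5), $|\omega_{\rm e}|\le1+M/k_\omega$ at time $k_\omega^{-1}\ln(1+W_0)$. By (10), there is a fixed $t_1$ such that $|\xi|\le\varepsilon_1$ at time

$$t_*=k_\omega^{-1}\ln(1+W_0)+t_1 .$$

Therefore,

$$|\xi(t)|\le C\chi(t-t_*)\qquad\text{for }t\ge t_*. \tag{19}$$

Since $\rho\le k_\omega$, we have $e^{\rho t_*}\le C(1+W_0)\le C|\xi(0)|$ whenever $|\xi(0)|\ge\varepsilon_1$. For $t\ge t_*$, (17) and (19) now give $|\xi(t)|\le C\chi(t)|\xi(0)|$. For $t\le t_*$, the same bound follows from (5), because

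$$|\xi(t)|\le e^{-k_\omega t}W_0+C\le\chi(t)\left(W_0+Ce^{\rho t_*}\right).$$

By (19) and the first inequality in (17), $\Theta(t)\le\varepsilon$ for $t\ge t_*+\chi^{-1}(\varepsilon)+C$. This is the upper bound in (11).

*Lower bounds.* Let $\phi$ solve $\ddot\phi+k_\omega\dot\phi+a\phi=0$ with $\phi(0)=1$ and $\dot\phi(0)=0$. If $a\le\lambda^2$, then $\phi\ge\chi$ at all times. If $a>\lambda^2$, then $|\phi|=\chi$ at the multiples of $\pi/\sqrt{a-\lambda^2}$. In both cases, $|\phi|\ge\chi$ on an unbounded set $\mathcal T$ that contains $0$ and has bounded gaps.

Take the solution starting at rest at $\Theta_0=\min\{\varepsilon_1,1/(2C_1)\}$. By (18),

$$\Theta(t)\ge\tfrac12\Theta_0\chi(t)\qquad\text{for }t\in\mathcal T.$$

Thus $\chi$ cannot be replaced by $o(\chi)$.

Fix $\ell$ with $\chi(\ell)<\Theta_0/2$, and let $\varepsilon\le\chi(\ell)$. For $t\in\mathcal T$ with $t+\ell\le\chi^{-1}(\varepsilon)$, (17) gives

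$$\varepsilon\le\chi(t)\chi(\ell)<\Theta(t).$$

The error therefore exceeds $\varepsilon$ at a time $\chi^{-1}(\varepsilon)-O(1)$.

Last, extend this solution backward by Lemma 1. From (2), $|\omega_{\rm e}(-s)|\le M(e^{k_\omega s}-1)/k_\omega$. This is at most $W$ for

$$s=k_\omega^{-1}\ln(1+k_\omega W/M)=k_\omega^{-1}\ln(1+W)+O(1).$$

Taking $-s$ as the initial time proves the lower bound in (11). $\square$
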